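# Generative Power and Identification in the Limit: Crossing the Frontier of Finite Elasticity for General Combinatory Grammars

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kanazawa's proof that $k$-valued AB grammars are learnable from strings rests on finite elasticity, which Moreau (2007) showed to be lost when very simple rules are added. We ask whether this property limits generative power. We prove that every finite set of universal rules, each with at least two premises, can be effectively replaced by another such set which has finite elasticity and generates all the old structure languages, up to a relabelling of rules. The number of types per word is unchanged if one gives up finitely many short sentences. The two sets generate exactly the same string languages whenever the old class contains the regular languages and is closed under union and finite changes. Some hypothesis is needed here: we give three rules such that no lexicalized formalism with exactly their string languages is learnable from strings, even for rigid grammars.

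**Keywords** Gold's Model, General Combinatory Grammars, Finite Elasticity, Generative Capacity

## 1.1 Introduction

In the lexicalist view of acquisition, the rules of combination are common to all languages, and a child has only a lexicon to discover. Kanazawa (1998) showed that this can be done in the model of Gold (1967): AB grammars with at most $k$ types per word are learnable from strings. His proof establishes finite elasticity for the structure languages of rigid grammars, and then transfers it to $k$-valued string languages. It needs no bound on the size of types.

Attempts to go beyond AB grammars have met many obstacles. Rigid grammars are unlearnable in several Lambek calculi (Foret and Le Nir 2002, Béchet and Foret 2003), and with iterated dependencies (see Béchet and Foret 2024). For Kanazawa's General Combinatory Grammars (GCG), where any finite set of rules is allowed, sufficient conditions for finite elasticity were proposed by Costa Florêncio (2003) and Moreau (2007).¹ Moreau also showed that one operator for repeated arguments destroys the property. He concluded that Kanazawa's results are hard to carry over to richer formalisms.

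These studies test a given set of rules. But the same languages and trees may be generated by many sets of rules. We therefore ask a question which, to our knowledge, has not been raised: *does finite elasticity restrict what a GCG formalism can generate, or only how its rules are written?*

We answer it for rules with at least two premises, the setting of Moreau's transfer to strings. Every such set $\mathcal R$ can be replaced by a set $\mathcal R'$ with finite elasticity which generates all the structure languages of $\mathcal R$, up to relabelling (Theorem 1). This holds with no restriction on the lexicons of $\mathcal R'$. If the string languages of $\mathcal R$ include the regular ones and are closed under union and finite changes, the two sets are weakly equivalent (Corollary 2). On the other hand, a class can be too poor to have any learnable lexicalized presentation (Theorem 2).

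The closest earlier result is due to Shinohara (1994). Length-bounded elementary formal systems with at most $n$ clauses have finite elasticity, and they exhaust the context-sensitive languages as $n$ grows. There, however, each grammar brings its own rules. In a GCG the rules are fixed for all grammars, a difference known to affect generative power in CCG (Kuhlmann et al. 2015). Moreover, we must keep the original trees, so each node allows only a bounded amount of rewriting.

Our plan is to give lexical entries a budget $b$, to accept only sentences of length at least $b$, and to read lexical types only to depth $b$. One sentence then leaves finitely many candidates, as in Angluin's (1980) finite thickness. There are three difficulties:

- A lexicon may contain types intended for phrases, and so bypass our checks.
- Unification reads types in all directions, and the budget must follow it.
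- A lexicon may declare too small a budget, and so generate an unwanted language.

For the second we adapt Euler tours (Tarjan and Vishkin 1985), the pairing of channels in Girard (1989), and the argument by counting and time stamps of Blum et al. (1994). Subsections 1.3.1 to 1.3.3 give the construction, and subsection 1.3.4 the negative result.

> ¹ We do not use Moreau's condition, which as printed needs a further hypothesis on rules that discard an argument. Take his rules $A/^?B\ \ B\to A$ and $A/^?B\to A$. Let $G_n$ assign $t_0$ to $z$ and $s/^?t_1$ to $y$, where $t_n,t_{n+1}$ are primitive and $t_i=t_{i+1}/^?t_{i+2}$ for $i<n$. Then $G_{n+1}$ is an instance of $G_n$. In $G_n$, discarding $n$ arguments of $z$ gives $t_n$, and applications then give $t_{n-1},\dots,t_1,s$. As $G_{n-1}$ does not allow these $n$ discards, the structure languages increase strictly.

## 1.2 Learning General Combinatory Grammars in Gold's Model

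### 1.2.1 Identification in the Limit

A class of languages is *learnable* if some function from finite sequences to grammars converges, on every enumeration of every nonempty language of the class, to a grammar for that language. The class has *infinite elasticity* if there are objects $a_0,a_1,\dots$ and languages $L_1,L_2,\dots$ of the class such that each $L_n$ contains $a_0,\dots,a_{n-1}$ but not $a_n$. Otherwise it has *finite elasticity*. We use three known facts.

- **(F1)** An indexed family of uniformly recursive languages with finite elasticity has a computable learner (Wright 1989, Motoki et al. 1991).
- **(F2)** Let $Q\subseteq U\times U'$ relate each element of $U$ to finitely many elements of $U'$. If a class $\mathcal M$ of subsets of $U'$ has finite elasticity, so has $\{Q^{-1}[M]\mid M\in\mathcal M\}$ (Kanazawa 1998).
- **(F3)** A class containing an infinite strictly increasing chain of languages together with its union is not learnable (Gold 1967; see Kanazawa 1998).

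### 1.2.2 General Combinatory Grammars

Let $\mathcal S$ be a finite set of operators containing a constant $s$. *Types* are terms over $\mathcal S$ and a countably infinite set of primitive types. A *rule* is an expression $A_1\dots A_n\to A_0$, where the $A_i$ are arbitrary terms over $\mathcal S$ and variables. Its *instances* are obtained by substituting types for variables. A *rule set* $\mathcal R$ is a finite family of named rules. It is *branching* if $n\ge2$ in every rule.

An *$\mathcal R$-grammar* $G$ over a finite vocabulary $\Sigma$ is a finite set of entries $w\triangleright t$. It is *$k$-valued* if each word has at most $k$ types, and *rigid* if it is 1-valued.

A *structure* $T$ is an ordered tree with words at its leaves and rule names, of the right arity, at its internal nodes. Its number of leaves is $|T|$. A *parse* gives a type to each node, so that each internal node is an instance of its rule and the root has type $s$. The structure language $SL(G)$ consists of the structures having a parse whose leaves agree with entries of $G$. Their yields form $L(G)\subseteq\Sigma^+$. We write $\mathcal L(\mathcal R)$ for the class of all $L(G)$.

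We say that *$\mathcal R$ has finite elasticity* if, for every $\Sigma$, the structure languages of rigid $\mathcal R$-grammars have it.

**Proposition 1 (Kanazawa's method)** *If $\mathcal R$ is branching and has finite elasticity, then for all $k$ and $\Sigma$ the string languages of $k$-valued $\mathcal R$-grammars have finite elasticity and a computable learner.*

*Proof.* A $k$-valued grammar is the projection of a rigid grammar over $\Sigma\times\{1,\dots,k\}$. Each string is the projected yield of finitely many structures, so (F2) applies. Membership is decided by trying these structures and unifying, so (F1) applies. ∎

**Definition 1 (Cover)** A *cover* of $\mathcal R$ is a rule set $\mathcal R'$, possibly with more operators, together with a map $\pi:\mathcal R'\to\mathcal R$ preserving the number of premises. The map $\pi$ acts on structures by relabelling, and so preserves their shape and yield.

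We adopt two conventions. First, $\mathcal R$-grammars and their parses may use operators outside $\mathcal S$. This gives no new structure language. Indeed, replacing injectively each maximal subterm whose root is not in $\mathcal S$ by a primitive type preserves parses, and is undone by a substitution. Accordingly, the *height* $\mathrm{ht}(t)$ is $0$ if the root of $t$ is not in $\mathcal S$, and
$$\mathrm{ht}(f(t_1,\dots,t_m))=1+\max_j\mathrm{ht}(t_j)\qquad(f\in\mathcal S,\ \max\emptyset=0).$$

Second, we describe rules by finite lists of equations between premises, conclusion and auxiliary variables. Applying a most general unifier gives an ordinary rule, whose instances are exactly the tuples that extend to a solution. Unsolvable descriptions are dropped, and different descriptions receive different names.

## 1.3 Changing the Rules without Losing Languages

Fix a branching rule set $\mathcal R$ over $\mathcal S$. All operators introduced below are new, and there are finitely many of them. They include a pairing $\langle\cdot,\cdot\rangle$, a constant $0$ and a unary $\mathrm{suc}$. We write $\underline n=\mathrm{suc}^n(0)$.

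### 1.3.1 Definitions

A GCG rule cannot tell a word from a phrase. We first introduce devices which can, and show how to turn them into rule sets.

**Definition 2 (Checker)** A *checker* consists of finitely many:

- *node rules*, each lying over a rule of $\mathcal R$ with the same number of premises;
- *leaf rules* $A\to B$;
- *root patterns*, which are terms.

A *plan* over an $\mathcal R$-structure $T$ with $|T|\ge2$ chooses a node rule over the label of each internal node, a leaf rule for each leaf, and a root pattern.

A *run* of the plan on *inputs* $(a_\ell)$, one type for each leaf $\ell$, gives each node a type called its *attribute*. Internal nodes must be instances of their node rules. At a leaf, the pair (input, attribute) must be an instance of the leaf rule. The attribute of the root must be an instance of the root pattern.

**Definition 3 (Sealed rules)** Take operators $\mathrm{lex}$, $\mathrm{phr}$, and $[R]$ for each $R\in\mathcal R$. Let $B_1\dots B_n\to B_0$ be a node rule over $R$. We describe a rule $X_1\dots X_n\to X_0$, with image $R$ under $\pi$, by choosing for each $i\ge1$ one of

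- **(a)** $X_i=\mathrm{lex}(A)$, $B_i=B$, $x_i=0$, for a fresh copy of a leaf rule $A\to B$;
- **(b)** $X_i=\mathrm{phr}(B_i,x_i,z)$;

and for the conclusion one of

- **(c)** $X_0=\mathrm{phr}(B_0,[R](x_1,\dots,x_n),z)$;
- **(d)** $X_0=s$, $B_0=P$, $z=[R](x_1,\dots,x_n)$, for a fresh copy of a root pattern $P$.

Here $x_1,\dots,x_n,z$ are fresh variables. All the rules obtained form the *sealed rule set* of the checker.

Thus a phrase records its own shape and the shape $z$ of the whole sentence. In any parse the root is of kind (d). Every other internal node is of kind (c) and stands at a premise of kind (b).

A structure with at least two leaves is *pure* if all its leaves stand at premises of kind (a), and *impure* otherwise. If a pure structure $T$ has a parse, its labels spell out a plan over $\pi(T)$.

**Lemma 1** *Let $G$ be a grammar for a sealed rule set. The pure structures in $SL(G)$ correspond exactly to the plans having a run on inputs $(a_\ell)$ such that $w_\ell\triangleright\mathrm{lex}(a_\ell)$ is in $G$, where $w_\ell$ is the word at leaf $\ell$.*

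*Proof.* In a parse, the values of the $B_i$ form such a run. Conversely, given a run, compute the $x_i$ from the leaves upwards, and give $z$ everywhere the value obtained at the root. This solves all the equations. ∎

**Lemma 2** *For a sealed rule set and a finite vocabulary $\Sigma$:*

1. *Every grammar generates finitely many impure structures.*
2. *A set $I$ of impure structures is finite if each of its finite subsets is included in the structure language of a rigid grammar.*

*Proof.* In a parse of $T$, all rule instances give $z$ the same value. This value is obtained from $\pi(T)$ by writing $[R]$ for $R$, writing $0$ at leaves of kind (a), and writing at each leaf of kind (b) the second argument of its type. It has at least $|T|$ symbols. If $T$ is impure, it is also the third argument of a lexical type. This bounds $|T|$ and proves 1.

For 2, take unknowns $x_w,z_w$ for $w\in\Sigma$. For $T\in I$, let $\theta_T$ be the term just described, with $x_w$ at each leaf of kind (b) carrying the word $w$. Choose one such word $w(T)$, and write the equation $z_{w(T)}=\theta_T$.

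By hypothesis, every finite set of these equations is solvable. Process them in turn, maintaining an idempotent most general unifier. Each equation not already satisfied eliminates at least one of the $2|\Sigma|$ unknowns. Hence one substitution solves them all, and its values on the $z_w$ bound $|T|$ for $T\in I$. ∎

**Definition 4 (Similarity)** Two families of types with the same index set are *$b$-similar* if they have:

- the same positions of depth at most $b$, roots having depth $0$;
- the same symbols at these positions, all primitive types counting as one symbol;
- the same equalities between the subterms at these positions, within a type or across types.

For a fixed $b$ and a finite index set, there are finitely many similarity classes.

### 1.3.2 Reading the Lexicon to a Bounded Depth

Our checker is the union of three parts: the *table*, the *alarm* and the *simulation*. Each part has its own outermost operator for attributes, so a run uses only one part. We call the arguments of this operator *fields*. In a node rule, subscript $i\ge1$ refers to premise $i$, and subscript $0$ to the conclusion. Each part has node rules over every $R\in\mathcal R$, one for each combination of the choices listed below.

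**The table.** Its only attribute is a constant $\mathrm{tab}$. Its node rules are $\mathrm{tab}\dots\mathrm{tab}\to\mathrm{tab}$, its root pattern is $\mathrm{tab}$, and it has no leaf rule. It will serve to add short sentences through impure structures.

**The clock.** A *thread* is a pair of fields $g^-,g^+$ on which every node rule imposes
$$g_0^-=g_1^-,\qquad g_i^+=g_{i+1}^-\ \ (1\le i<n),\qquad g_n^+=g_0^+.$$
It hands a value from leaf to leaf, from left to right.

The alarm and the simulation both have a field $\mathit{bud}$ and a thread $g$, subject to the following conditions.

- Node rules make all the $\mathit{bud}_i$ equal.
- A leaf rule has input $\langle t,\mathit{bud}\rangle$, and chooses either $g^-=\mathrm{suc}(g^+)$ or $g^-=g^+=0$.
- Root patterns require $g^-=\mathit{bud}=\mathrm{suc}(\beta)$, with $\beta$ fresh, and $g^+=0$.

Over $T$, some choice of leaf rules satisfies these conditions exactly when the inputs are
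$$\langle t_\ell,\underline b\rangle\quad\text{with a common } b,\quad 1\le b\le|T|.$$
For the rest of this subsection, inputs have this form.

**The alarm.** It has a further field $D$ and a further thread $q$.

- A node rule chooses $i\ge1$ and sets $D_0=D_i$.
- A leaf rule sets $D=t$. It chooses either $q^-=q^+=\langle0,y\rangle$, or
$$q^-=\langle\mathrm{suc}(\beta),f(y_1,\dots,y_m)\rangle,\qquad q^+=\langle\beta,y_j\rangle$$
for some $f\in\mathcal S$ and $1\le j\le m$.
- A root pattern sets $q^-=\langle\mathit{bud},D\rangle$ and $q^+=\langle0,f(y_1,\dots,y_m)\rangle$ for some $f\in\mathcal S$.

**Lemma 3** *Some alarm plan over $T$ has a run on $(\langle t_\ell,\underline b\rangle)$ if and only if $\mathrm{ht}(t_\ell)>b$ for some $\ell$.*

*Proof.* At the root, $D$ is one of the $t_\ell$, and any of them can be selected. The thread $q$ descends $b$ steps in it through operators of $\mathcal S$, and must find another operator of $\mathcal S$. Such a path exists exactly when $\mathrm{ht}(t_\ell)>b$. There are enough leaves to follow it, since $b\le|T|$. ∎

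**The simulation.** It has three further fields $v$, $\mathit{up}$ and $\mathit{dn}$. The field $v$ carries the simulated type, with lexical material kept under a wrapper $\nu$. Looking under a wrapper will cost one unit of budget.

The remaining budget cannot be stored in $v$, because a subterm reached along two paths of different lengths must remain equal to itself. It therefore travels separately, in *messages* $\mu(y,\beta,\gamma)$. Such a message says that $y$ may be read with remaining budget $\beta$, and $\gamma$ is a time stamp.

Let $R=A_1\dots A_n\to A_0$. Its *cells* are the distinct subterms of $A_0,\dots,A_n$. Its *ports* are the following, each belonging to one cell:

- a port $i$, belonging to $A_i$, for $0\le i\le n$;
- for each non-variable cell $c=f(c_1,\dots,c_m)$, an *own port* $(c,0)$ belonging to $c$, and a port $(c,j)$ belonging to $c_j$ for $1\le j\le m$.

We use a variable $V_c$ for each cell. For each port $p$ we use variables $\mathrm{in}_p$ and $\mathrm{out}_p$, for what enters and leaves its cell through $p$.

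A node rule over $R$ chooses a permutation $\rho$ of the ports which keeps each port in its cell. It also declares each non-variable cell *open* or *closed*. Its equations are as follows.

**(E1)** For every port $p$: $\ \mathrm{out}_{\rho(p)}=\mathrm{in}_p$.

**(E2)** For all $i$: $\ v_i=V_{A_i}$. For $i\ge1$: $\ \mathit{up}_i=\mathrm{in}_i$ and $\mathit{dn}_i=\mathrm{out}_i$. Finally, $\mathit{up}_0=\mathrm{out}_0$ and $\mathit{dn}_0=\mathrm{in}_0$.

**(E3)** For an open cell $c=f(c_1,\dots,c_m)$:
$$\begin{aligned}V_c&=f(V_{c_1},\dots,V_{c_m}),\\ \mathrm{out}_{(c,0)}&=f(\mathrm{in}_{(c,1)},\dots,\mathrm{in}_{(c,m)}),\\ \mathrm{in}_{(c,0)}&=f(\mathrm{out}_{(c,1)},\dots,\mathrm{out}_{(c,m)}).\end{aligned}$$

**(E4)** For a closed cell $c=f(c_1,\dots,c_m)$, with fresh variables $y_j,\beta,\gamma$ and with $y=f(y_1,\dots,y_m)$:
$$V_c=\nu(y),\qquad \mathrm{out}_{(c,0)}=\mu(y,\mathrm{suc}(\beta),\gamma),\qquad \mathrm{in}_{(c,0)}=\mu(y,\mathrm{suc}(\beta),\mathrm{suc}(\gamma)),$$
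$$V_{c_j}=\nu(y_j),\qquad \mathrm{in}_{(c,j)}=\mu(y_j,\beta,0)\qquad(1\le j\le m).$$
We say that $c$ *reads* $y$.

A leaf rule sets $v=\nu(t)$ and $\mathit{up}=\mu(t,\mathit{bud},0)$. The root pattern sets $v=\nu(s)$ and $\mathit{dn}=\mu(s,\mathit{bud},0)$.

In a plan, each internal node has its own copy of the cells, ports and variables, and we regard a run as giving values to all these variables. Port $i\ge1$ of a node is *glued* to port $0$ of its $i$-th child if that child is internal, and is a *leaf port* otherwise. By (E2), glued ports $p,p'$ satisfy $\mathrm{in}_p=\mathrm{out}_{p'}$ and $\mathrm{in}_{p'}=\mathrm{out}_p$.

The *sources* are the leaf ports, port $0$ of the root, and the ports $(c,j)$ with $c$ closed and $j\ge1$. At a source $p$, the value of $\mathrm{in}_p$ is a prescribed message, and $\mathrm{out}_p$ is constrained only by (E1).

**Lemma 4** *If a simulation plan over $T$ has a run on $(\langle t_\ell,\underline b\rangle)$, then $T$ has an $\mathcal R$-parse with leaf types $t_\ell$.*

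*Proof.* Let $e(\nu(y))=y$, let $e$ commute with the operators of $\mathcal S$, and let $e$ fix all other types. Both (E3) and (E4) give $e(V_c)=f(e(V_{c_1}),\dots,e(V_{c_m}))$. So at each node, $c\mapsto e(V_c)$ is given by a substitution for the variables of its rule. The types $e(v)$ form the required parse. ∎

**Lemma 5** *In such a run, every type read by a closed cell occurs at depth less than $b$ in $s$ or in some $t_\ell$.*

*Proof.* Call a port *terminal* if it is a source or the own port of a closed cell. At a terminal port, $\mathrm{in}_p$ is a message, which we call *emitted*.

We first show that $M=\mathrm{out}_{(c,0)}$ is emitted whenever $c$ is closed. Define $N(M)=1$, $N(f(h_1,\dots,h_m))=\sum_jN(h_j)$ for $f\in\mathcal S$, and $N(h)=0$ for all other types. Since each $\rho$ is a permutation, (E1) gives
$$\sum_p\bigl(N(\mathrm{in}_p)-N(\mathrm{out}_p)\bigr)=0,$$
where $p$ ranges over all ports of the plan. Each pair of glued ports contributes $0$. For each open cell $c'$, the ports $(c',j)$, $j\ge0$, together contribute $0$ by (E3). The remaining ports are the terminal ones, so their sum is $0$. As $N(\mathrm{out}_{(c,0)})=1$, some terminal port has $N(\mathrm{in}_p)>0$, which means $\mathrm{in}_p=M$.

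Now call $\mu(y,\beta,\gamma)$ *good* if, for some $d\le b$, we have $\beta=\underline{b-d}$ and $y$ occurs at depth $d$ in $s$ or in some $t_\ell$. Suppose some emitted message is not good. Among such messages, choose one whose second argument has greatest size and, subject to this, whose third argument has least size.

The messages of the leaves and the root are good, so ours is $\mathrm{in}_{(c,j)}$ for a closed cell $c$. Consider the emitted message $\mathrm{out}_{(c,0)}$. If $j\ge1$, it has a larger second argument. If $j=0$, it has the same second argument and a smaller third one. In both cases it is good, by our choice. Then (E4) makes $\mathrm{in}_{(c,j)}$ good, a contradiction.

Hence $\mathrm{out}_{(c,0)}$ is good for every closed $c$. Its second argument is a successor, so $d<b$. ∎

**Proposition 2** *If a plan has a run on $(\langle t_\ell,\underline b\rangle)$, and $(t'_\ell)$ is $b$-similar to $(t_\ell)$, then the same plan has a run on $(\langle t'_\ell,\underline b\rangle)$.*

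*Proof.* The clock is unaffected. An alarm plan only follows a fixed path of length $b$ in a fixed input, and this path carries the same operators in both families.

For a simulation plan, let $\varphi$ send the subterm of $t_\ell$ at each position of depth at most $b$ to the corresponding subterm of $t'_\ell$, and let it fix all other types. By similarity, $\varphi$ is well defined and $\varphi(s)=s$. Put
$$\Phi(\nu(y))=\nu(\varphi(y)),\qquad \Phi(\mu(y,\beta,\gamma))=\mu(\varphi(y),\beta,\gamma).$$
Let $\Phi$ commute with the operators of $\mathcal S$ and fix all other types.

Apply $\Phi$ to the values of $v,\mathit{up},\mathit{dn},V_c,\mathrm{in}_p,\mathrm{out}_p$, and apply $\varphi$ to the values of the $y_j$. This preserves (E1)–(E3) and the root pattern, and satisfies the leaf rules for the new inputs. For (E4) we need $\varphi(f(y_1,\dots,y_m))=f(\varphi(y_1),\dots,\varphi(y_m))$ for each type that is read. This follows from similarity, because by Lemma 5 that type occurs at depth less than $b$. ∎

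It remains to show that a sufficient budget can always be delivered where it is needed, although no message may be copied.

**Proposition 3** *Suppose $|T|\ge2$, $1\le b\le|T|$, and $T$ has an $\mathcal R$-parse with leaf types $t_\ell$ of height at most $b$. Then some simulation plan over $T$ has a run on $(\langle t_\ell,\underline b\rangle)$.*

*Proof.* The clock can be satisfied, so we consider only the other equations. The parse gives each cell of each node a *value*, its image under the substitution used at that node.

*Step 1: the plan.* We construct a permutation $\lambda$ of all the ports, such that $p$ and $\lambda(p)$ belong to cells of equal value. It exchanges glued ports. It fixes the leaf ports, port $0$ of the root, and all own ports. To define it on the remaining ports, we treat the values in order of decreasing size.

When we reach a value $t$, the map $\lambda$ already permutes the ports belonging to cells of value $t$. Indeed, such a port $(c,j)$ with $j\ge1$ comes from a cell $c$ of larger value, which has been treated.

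Form a directed multigraph on the cells of value $t$, with one arc for each of their ports $p$, from the cell of $p$ to the cell of $\lambda(p)$. The in-degree and out-degree of a cell both equal its number of ports. Hence each connected component $K$ has an Euler circuit $p_1,\dots,p_r$. Set $\rho(\lambda(p_i))=p_{i+1}$, with cyclic indices. This permutes the ports of each cell of $K$. There are two cases.

- If $K$ contains a source, declare $K$ and its non-variable cells closed. Let $\lambda$ fix all ports $(c,j)$ with $c\in K$.
- Otherwise declare them open. Let $c^1,\dots,c^u$ be the non-variable cells of $K$, in the cyclic order in which the circuit meets their own ports. They have the same value, hence the same outermost operator $f$. For $j\ge1$ set $\lambda(c^i,j)=(c^{i+1},j)$, with cyclic indices.

This determines all the choices of the node rules.

*Step 2: the run.* The circuit of $K$ lists each of its port variables once:
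$$\mathrm{out}_{p_1},\ \mathrm{in}_{\lambda(p_1)},\ \mathrm{out}_{p_2},\ \mathrm{in}_{\lambda(p_2)},\ \dots$$
We give consecutive variables the same type, except from $\mathrm{out}_p$ to $\mathrm{in}_p$ when $p$ is a source or an own port. This ensures (E1), and also
$$\mathrm{in}_{\lambda(p)}=\mathrm{out}_p\quad\text{if $p$ is neither a source nor an own port.}\tag{1}$$
We also make $V_c$ constant on each component. Together with (1), this gives the equations required by (E2) at glued ports.

Treat the closed components first, by decreasing size of their value $t$. Put $V_c=\nu(t)$. At each source the prescribed message is $\mu(t,\underline a,0)$ for some $a\ge\mathrm{ht}(t)$. This holds with $a=b$ at the leaves and the root, and by induction at the other sources.

Start at a source and follow the circuit. On reaching an own port $(c,0)$ with the message $\mu(t,\underline a,\gamma)$, we have $a\ge\mathrm{ht}(t)\ge1$. So we may continue with $\mu(t,\underline a,\mathrm{suc}(\gamma))$, as (E4) requires. Each source $(c,j)$ then receives the budget $a-1$, which bounds the height of the $j$-th argument of $t$. The cell $c_j$ contains this source, so its component is closed and $V_{c_j}$ has the form required by (E4). The leaf and root equations hold too.

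Now treat the open components, by increasing size of their value. If $K$ has no non-variable cell, give all its variables the type $0$. Otherwise, for each $j$, the ports $(c^1,j),\dots,(c^u,j)$ form a cycle of $\lambda$. They therefore belong to a single component, which has already been treated. So the first equation of (E3) prescribes the same type for every $V_{c^i}$, and we use it throughout $K$.

Give the type
$$f(\mathrm{out}_{(c^i,1)},\dots,\mathrm{out}_{(c^i,m)})$$
to all variables of the circuit from $\mathrm{in}_{(c^i,0)}$ to $\mathrm{out}_{(c^{i+1},0)}$. This is the third equation of (E3) for $c^i$. The ports $(c^i,j)$ are not sources, so (1) gives $\mathrm{out}_{(c^i,j)}=\mathrm{in}_{(c^{i+1},j)}$. Hence the second equation of (E3) holds for $c^{i+1}$. ∎

### 1.3.3 Finite Elasticity for a Cover of Any Branching Rule Set

For $\Delta\subseteq\Gamma\subseteq\Sigma$, let $\mathrm{All}(\Gamma,\Delta)$ be the set of all $\mathcal R$-structures whose leaves are in $\Gamma$, with at least one leaf in $\Delta$.

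**Theorem 1** *From any branching rule set $\mathcal R$ one can compute a branching cover $(\mathcal R',\pi)$ with the following properties, over every finite vocabulary.*

1. *$\mathcal R'$ has finite elasticity.*
2. *Let $G$ be a $k$-valued $\mathcal R$-grammar whose types have height at most $b$, where $b\ge2$. There is a $k$-valued $\mathcal R'$-grammar $G'$ with*
$$\pi(SL(G'))=\{T\in SL(G)\mid |T|\ge b\}.$$
3. *For every $\mathcal R$-grammar $G$ there is an $\mathcal R'$-grammar $G'$ with $\pi(SL(G'))=SL(G)$.*
4. *For every $\mathcal R'$-grammar $G'$, the set $\pi(SL(G'))$ differs by a finite set from a finite union of $\mathcal R$-structure languages and sets $\mathrm{All}(\Gamma,\Delta)$.*

*Proof.* Let $\mathcal R'$ be the sealed rule set of our checker.

*Part 1.* Suppose that structures $T_0,T_1,\dots$ and rigid grammars $G_1,G_2,\dots$ witness infinite elasticity. The $T_i$ are distinct, and any infinite subsequence of indices gives another witness. By Lemma 2, only finitely many $T_i$ are impure. Only finitely many have a single leaf. We may therefore assume that all are pure and have the same set $\Gamma$ of words.

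Every $G_n$ generates $T_0$. By Lemma 1 and the clock, $G_n$ gives each $w\in\Gamma$ a type $\mathrm{lex}(\langle t^n_w,\underline{b_n}\rangle)$, with a common $b_n\le|T_0|$. Hence there are $m<n$ such that $b_m=b_n=b$ and the families $(t^m_w)_{w\in\Gamma}$ and $(t^n_w)_{w\in\Gamma}$ are $b$-similar. As $T_m\in SL(G_n)$, Proposition 2 and Lemma 1 give $T_m\in SL(G_m)$, a contradiction.

*Part 4.* Given $G'$ and $b\ge1$, let $H_b$ be the $\mathcal R$-grammar with the entry $w\triangleright t$ whenever $G'$ has $w\triangleright\mathrm{lex}(\langle t,\underline b\rangle)$. Let $\Gamma_b$ be the set of words having a type in $H_b$, and $\Delta_b$ the set of those having one of height greater than $b$. We claim that the image under $\pi$ of the pure structures of $SL(G')$ is
$$\bigcup_{b\ge1}\bigl\{T\in SL(H_b)\cup\mathrm{All}(\Gamma_b,\Delta_b)\ \bigm|\ |T|\ge\max(b,2)\bigr\}.\tag{2}$$

By Lemmas 1, 3 and 4, the image is included in (2). Conversely, let $|T|\ge\max(b,2)$. If $T\in\mathrm{All}(\Gamma_b,\Delta_b)$, Lemma 3 gives a run. If $T\in SL(H_b)\setminus\mathrm{All}(\Gamma_b,\Delta_b)$, its leaf types have height at most $b$, and Proposition 3 gives a run. By Lemma 1, this proves the claim.

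Only finitely many $H_b$ are nonempty. The structures excluded by the length conditions, the one-leaf structures and the impure structures of $SL(G')$ are finite in number. Part 4 follows.

*Part 2.* Replace each entry $w\triangleright t$ by $w\triangleright\mathrm{lex}(\langle t,\underline b\rangle)$. The new grammar generates only pure structures, $H_b=G$, and $\Delta_b=\emptyset$. Apply (2).

*Part 3.* Start from the grammar of part 2, and add the finitely many missing structures. For a one-leaf structure $w$, add $w\triangleright s$. This has no other effect, since no premise of $\mathcal R'$ matches $s$.

For any other missing $T$, take a fresh primitive type $p_\ell$ for each leaf $\ell$. Let $\theta$ be $T$ with $[R]$ in place of each $R$, and $p_\ell$ in place of each leaf. Add the entries $w_\ell\triangleright\mathrm{phr}(\mathrm{tab},p_\ell,\theta)$. With the table rules they generate a structure over $T$.

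Conversely, a parse using one of these entries has $z=\theta$. By the description of $z$ in the proof of Lemma 2, its image under $\pi$ has the shape and labels of $T$, and leaf $\ell$ has a $\mathrm{phr}$ type with second argument $p_\ell$. Only $w_\ell$ has such a type, so this image is $T$. ∎

Proposition 1 now gives the following.

**Corollary 1** *Let $\mathcal R$ be branching. For all $k$ and $\Sigma$, the $k$-valued $\mathcal R'$-grammars are learnable from strings. Every $\mathcal R$-language is an $\mathcal R'$-language. Every $k$-valued $\mathcal R$-language is, after removing finitely many strings, a $k$-valued $\mathcal R'$-language.*

This applies to Moreau's counter-example with repeated arguments. It also applies to any finite set of the application, composition and substitution rules of CCG (Steedman 2000).

Let $\mathcal C(\mathcal R)$ be the class of subsets of $\Sigma^+$ which differ by a finite set from a finite union of $\mathcal R$-languages and regular languages.

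**Corollary 2** *Let $\mathcal R$ be branching. If $\mathcal L(\mathcal R)$ contains the regular subsets of $\Sigma^+$ and is closed under union and finite changes, then $\mathcal L(\mathcal R')=\mathcal L(\mathcal R)$. In any case, some branching rule set with finite elasticity generates exactly $\mathcal C(\mathcal R)$.*

*Proof.* The numbers $|T|-1$, for $\mathcal R$-structures $T$, form a finitely generated submonoid of $\mathbb N$. So the yields of $\mathrm{All}(\Gamma,\Delta)$ form a regular language. Theorem 1 therefore gives
$$\mathcal L(\mathcal R)\subseteq\mathcal L(\mathcal R')\subseteq\mathcal C(\mathcal R),$$
which proves the first assertion.

For the second, let $\mathcal Q$ consist of $\mathcal R'$ and two rules over new operators:
$$\mathrm{st}(A)\ \ \mathrm{tr}(A,B)\to\mathrm{st}(B),\qquad \mathrm{st}(A)\ \ \mathrm{fin}(A)\to s.$$
No parse mixes these with rules of $\mathcal R'$. Their grammars are finite automata, and generate exactly the regular subsets of $\Sigma^+$. Hence $\mathcal L(\mathcal Q)\subseteq\mathcal C(\mathcal R)$.

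Conversely, let $L$ agree with $L(G_1)\cup\dots\cup L(G_m)\cup M$ on strings of length at least $n$, where $M$ is regular and $m\ge1$. Apply the construction of part 2 to the $G_i$, with distinct budgets $b_i\ge n$. By (2), the union of the resulting grammars generates $\bigcup_i\{u\in L(G_i)\mid |u|\ge b_i\}$. Adding an automaton for the regular set
$$(L\cap M)\cup\{u\in L\mid |u|<\max_i b_i\}$$
gives $L$. Thus $\mathcal L(\mathcal Q)=\mathcal C(\mathcal R)$, and the first assertion applies to $\mathcal Q$. ∎

### 1.3.4 Where Exact Equivalence Is Impossible

One might hope to obtain $\mathcal L(\mathcal R')=\mathcal L(\mathcal R)$ with no hypothesis. We show that this is impossible, even outside GCG.

**Definition 5 (Lexicalized formalism)** A *lexicalized formalism* is any set of types together with any set of accepted finite sequences of types. A grammar is a finite set of entries $w\triangleright t$. It generates a string if some choice of one entry for each word occurrence gives an accepted sequence.

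This covers all GCG rule sets, branching or not, as well as Lambek and pregroup grammars with a fixed sentence type.

**Example 1** Let $h,\Diamond$ be unary operators and $d,\omega$ constants. Let $\mathcal R_1$ consist of
$$h(\Diamond A)\ \ d\to h(A),\qquad h(\omega)\ \ d\to h(\omega),\qquad h(A)\ \ d\to s.$$
No conclusion matches $d$, so every right premise is a leaf. Write $\Gamma^{[1,n]}$ for the nonempty strings over $\Gamma$ of length at most $n$. The $\mathcal R_1$-languages are then exactly the sets
$$W\cup\bigcup_{w\in\Sigma}w\,\Gamma^{[1,n_w]},\qquad W,\Gamma\subseteq\Sigma,\quad n_w\in\mathbb N\cup\{\infty\}.$$
Here $W$ is the set of words of type $s$, and $\Gamma$ the set of words of type $d$.

**Theorem 2** *If a lexicalized formalism generates exactly the $\mathcal R_1$-languages over $\{\mathsf a,\mathsf b,\mathsf c\}$, then for no $k\ge1$ are its $k$-valued grammars learnable from strings.*

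*Proof.* Let $L_n=\mathsf c\,\{\mathsf a,\mathsf b\}^{[1,n]}$ for $2\le n\le\infty$. By Example 1, these are $\mathcal R_1$-languages. Moreover:

(∗) An $\mathcal R_1$-language included in $L_\infty$, and containing a string in which both $\mathsf a$ and $\mathsf b$ occur, is one of the $L_n$.

We show that each $L_n$ has a rigid grammar in the given formalism. Deleting entries from a grammar gives a sublanguage, which by hypothesis is again an $\mathcal R_1$-language.

Let $n$ be finite, and take a grammar for $L_n$. Keep only the entries used in one analysis of $\mathsf c\,\mathsf a^{n-1}\mathsf b$. By (∗) the language is still $L_n$, and $\mathsf b$ and $\mathsf c$ now have one type each. In this grammar, keep only the entries used in one analysis of $\mathsf c\,\mathsf b^{n-1}\mathsf a$. The result is rigid and still generates $L_n$.

In a grammar for $L_\infty$, infinitely many strings $\mathsf c\,\mathsf a^j\mathsf b$ have analyses using the same entries for $\mathsf c$ and $\mathsf b$. Delete the other entries of these two words. By (∗) the language is still $L_\infty$. The same argument with the strings $\mathsf c\,\mathsf b^j\mathsf a$ leaves one entry for $\mathsf a$.

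Thus rigid grammars generate the chain $L_2\subsetneq L_3\subsetneq\cdots$ and its union. We conclude by (F3). ∎

The same chain shows that the loss of short sentences in Theorem 1(2) is unavoidable in general. A learnable class of $k$-valued languages cannot contain all the rigid $\mathcal R_1$-languages.

## 1.4 Discussion

For branching rules, the frontier of finite elasticity puts no upper limit on generative power. Every structure language available on one side of it is available on the other, with the same trees. Under the closure conditions of Corollary 2, the whole class of string languages is preserved. Obstacles that no change of presentation can remove do exist, as Theorem 2 shows. For branching rules they arise only when the class lacks some regular language, some union or some finite variant.

This is a statement about what is possible in principle. The rules of $\mathcal R'$ are numerous and have no linguistic motivation, and we claim nothing about the efficiency of learning. Like type raising, they have variables which occur only in the conclusion, as the definition of GCG permits. We do not know whether such variables can be avoided when $\mathcal R$ has none. Theorem 1 also does not treat unary rules.

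The results bear on how theorems about $k$-valued grammars should be read. The learnability of every $k$-valued class says nothing about which individual languages a branching GCG formalism can describe. Its failure, for a class with the closure properties above, is caused by the way the rules measure the size of a lexicon.
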